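# Hearing the Spectral Partition of a Graph: A Nearly Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized Systems, Spectral Clustering, Communication Complexity

## Abstract

We determine, up to logarithmic factors, the worst-case cost of reproducing spectral clustering in a network with bounded messages. Suppose that $N$ nodes exchange $B$-bit messages for $T$ rounds and output labels that have constant expected correlation with the signs of the Fiedler vector, all nodes being counted equally. We prove that $BT>N^2/\log^{24}N$ for large $N$, even for randomized algorithms. Collecting the whole graph at one node is therefore nearly optimal. The bound holds on unweighted graphs of constant diameter with $\lambda_3/\lambda_2\to\infty$. It also holds on graphs with polynomial weights for which $\lambda_2$ and $\lambda_3-\lambda_2$ are bounded below by constants. It implies a trade-off between listening time and numerical precision for the wave equation method of Sahai, Speranzon and Banaszuk. The hard graphs have extremely small Fiedler entries, and the bound does not apply to approximating the vector in norm or to finding a sparse cut.

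## 1. Introduction

A network that is to divide itself into clusters must do so through messages between neighbors. A standard target is the partition given by the signs of the second Laplacian eigenvector, or Fiedler vector [2]. Each node needs only one bit of this vector. We ask how much communication those bits require.

### 1.1 Wave equation method

Sahai, Speranzon and Banaszuk [1] start a wave from a random state and let each node read its sign from the Fourier transform of its own history. Neighbors exchange one scalar per step. Their estimate of the listening time is of order $\sqrt\tau$, where $\tau=-1/\ln|1-\lambda_2|$, with a constant that depends on the separation of $\lambda_2$ from $\lambda_3$. Zhu, Klus and Sahai [4] later replaced the Fourier transform by dynamic mode decomposition, for which $4N$ samples suffice. Both analyses treat scalars as exact, and both aim at the partition produced by centralized spectral clustering.

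### 1.2 Limits of the method

We show that, in the worst case, neither running time can be attained with scalars of polylogarithmic length. Any algorithm whose labels have constant expected correlation with the spectral partition needs $N^2/(B\log^{24}N)$ rounds of $B$-bit messages. This holds on each of two families of graphs.

- The first is unweighted, with diameter at most 7, $\lambda_3/\lambda_2\to\infty$ and $\tau=\Theta(N^2/\log^2N)$. With short messages the required time is $\tau$ up to logarithmic factors, so the square root is lost.
- The second has polynomially bounded weights, diameter at most 3, $\tau=O(1)$ and a constant gap $\lambda_3-\lambda_2$. The estimate of [1] is a constant here, while the required time is nearly quadratic.

The main step is to build unweighted subgraphs that store about $N^2$ freely chosen bits, up to logarithmic factors, in their response at one frequency. We connect them so that the Fiedler vector multiplies numbers stored on opposite sides of a small cut.

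Section 2 fixes the model and reviews earlier work. Section 3 builds the subgraphs, and Section 4 proves the lower bound. Section 5 applies it to waves, and Section 6 concludes.

## 2. From scalars to bits: Related work

Let $\mathbf W$ be the weight matrix of a connected undirected graph on $N$ nodes, and let $\mathbf D$ be the diagonal matrix of its row sums. As in [1], the Laplacian is $\mathbf L=\mathbf I-\mathbf D^{-1}\mathbf W$, with eigenvalues $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$. In all our graphs $\lambda_2$ is simple, with eigenvector $v$. The *overlap* of a labeling $\chi\in\{\pm1\}^N$ is
$$
\operatorname{ov}(\chi)=\frac1N\Big|\sum_i\chi_i\operatorname{sgn}v_i\Big|.
$$
Only $o(N)$ entries of $v$ will vanish, so spectral clustering has overlap $1-o(1)$.

Nodes have distinct $O(\log N)$-bit identifiers. They know $N$, their neighbors and the weights of their incident edges. They share random bits and have unlimited computing power. In each round a node sends at most $B\ge1$ bits to each neighbor. The case $B=\Theta(\log N)$ is the CONGEST model. Logarithms are binary.

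Decentralized eigenvector computation was studied by Kempe and McSherry [3]. Maus and de Vos [5] approximate eigenvalues with short messages and prove a lower bound of the order of the diameter. Lower bounds of order $\sqrt N$ plus the diameter, up to logarithms, are known for weighted sparsest cut [6] and Laplacian systems [7]. Chen, Sun, Woodruff and Zhang [8] prove an $\Omega(Ns)$ bit bound for clustering a graph divided among $s$ sites. We know of no earlier superlinear round bound for the spectral partition. Nearly quadratic bounds for combinatorial problems were first proved by Censor-Hillel, Khoury and Paz [9], and we use the same standard two-party simulation.

Several ingredients come from elsewhere.

- We reduce from the point–halfplane problem, whose hardness is due to Hatami, Hosseini and Lovett [10] and Ahmed, Cheung, Hatami and Sareen [11]. Proposition 4.2 is a continuous version of their discrepancy bounds.
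- Negative edges are realized by 2-lifts, as in Bilu and Linial [12].
- Raising an exponentially small number to a linear power is the mechanism behind Mignotte's polynomials. Abrams, Landau, Pommersheim and Srivastava [13] used it for nonsymmetric matrices.
- Our covering argument resembles Hall's theorem on sums of Cantor sets [14].
- A stronger form of Proposition 3.1 follows from Xiang's recent preprint [15] together with [16]. We give a short independent proof of the weak form that we need, using ideas of Wang and Xu [17] and Nguyen and Wood [18].

## 3. Circuit based construction

Throughout, $N$ is sufficiently large and implied constants are absolute. Put
$$
k=\lceil\log N\rceil,\quad n=\lfloor N/k^{12}\rfloor,\quad \ell=nk^2,\quad R=5n\ell,\quad P=\Big\lfloor\frac N{2k+20}\Big\rfloor .
$$
We treat the unweighted case (U) and the weighted case (W) together. Let $a=P$ in case (U) and $a=4$ in case (W). Set
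$$
Q=a(a+1),\qquad \mu_0=1-1/Q,\qquad \mathcal I=[\mu_0,\ \mu_0+3\cdot2^{-\ell}]\subset[0.95,1).
$$
The variable $\mu$ always lies in $\mathcal I$ and plays the role of $1-\lambda$.

### 3.1 Circuits and responses

A *circuit* is a simple graph with edge signs $\pm1$ and a positive integer $d_u$ at each node. We require $d_u$ to be at least twice the number of neighbors of $u$, including those added when circuits are joined. The number $d_u$ will be the degree of $u$ in the final graph. Edges are positive unless stated otherwise.

Let $A$ be the signed adjacency matrix and $\Delta=\operatorname{diag}(d_u)$. Then
$$
H(\mu):=\mu\Delta-A\succeq\tfrac25\Delta .
$$
A rooted circuit has a root $o$ with $d_o\ge5$. Its *response* is $g(\mu)=(H(\mu)^{-1})_{oo}$. For $x=H^{-1}e_o$ we have $g=x^THx\ge\frac25x^T\Delta x\ge\frac25d_og^2$ and $g'=-x^T\Delta x$. Also $g\ge1/H_{oo}$. Hence
$$
1/d_o\le g\le1/2,\qquad -5/4\le g'\le0. \tag{1}
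$$

To *eliminate* nodes means to take the Schur complement of $H$. If a circuit is attached to a node $u$ by one edge from its root, eliminating it subtracts $g$ from $H_{uu}$. We call such a circuit a *load* on $u$.

A *link* between two nodes consists of a positive edge and six paths of length two. The middle nodes have $d=4,4,4,4,a+1,a$. The product of the signs is negative on the first five paths and positive on the last. Eliminating the middle nodes lowers both diagonal entries by less than 2 and leaves an edge of weight
$$
w(\mu)=1-\frac1\mu\Big(1+\frac1{a+1}-\frac1a\Big)=\frac{\mu-\mu_0}{\mu}\in[0,2^{2-\ell}].
$$
Thus a link has constant size but is exponentially weak on $\mathcal I$.

A *chain* is a sequence of nodes with $d=32$, rooted at the first, in which consecutive nodes are joined by a link or by an edge. Eliminating the middle nodes of its $q$ links leaves a tridiagonal matrix with diagonal in $[25,32]$. Its successive Gaussian pivots lie in $[24,32]$. If $\Gamma$ is its inverse and $e$ is the last node, then $\Gamma_{ee}\le1/24$ and
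$$
\gamma:=\Gamma_{oe}=w^q\big/\textstyle\prod(\text{pivots}).
$$
With a load of response $s\in[0,\frac12]$ on $e$, the chain has response $\psi(s)=\Gamma_{oo}+\gamma^2s/(1-\Gamma_{ee}s)$. Therefore
$$
\gamma^2\le\psi'(s)\le2\gamma^2. \tag{2}
$$

### 3.2 Many different responses

**Proposition 3.1.** *Let $A$ range over adjacency matrices of simple graphs on $n$ nodes, and let $b$ range over $\{0,\pm1\}^n$. There are at least $2^{\Omega(n^2/\log^2n)}$ distinct rational functions $b^T(xI-A)^{-1}b$.*

*Proof.* Fields in this proof are the algebraic closures of $\mathbb Q$ and of the $\mathbb F_p$.

*Step 1: for most $A$, every eigenspace over every field has dimension less than $4\log n$.*

Suppose that $\xi I-A$ has corank $r\ge4\log n$ over some field. Being symmetric, it has a nonsingular principal submatrix $\xi I-A_0$ of order $n-r$. Write
$$
A=\begin{pmatrix}A_0&E\\E^T&A_1\end{pmatrix},\quad f=\det(xI-A_0),\quad G=f\cdot\big(xI-E^T(xI-A_0)^{-1}E\big).
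$$
The entries of $G$ lie in $\mathbb Z[x]$. We have $f(\xi)\ne0$ and $G(\xi)=f(\xi)A_1$. Fix the position of the blocks, $A_0$ and $E$. We count the possible $A_1$.

The entry $G_{11}$ is the characteristic polynomial of a graph on at most $n$ nodes, and it vanishes at $\xi$. Choose a monic irreducible factor $h\in\mathbb Z[x]$ of $G_{11}$ with $h(\xi)=0$. There are at most $n$ choices, and $h\nmid f$. Consequently at most one $A_1$ makes every entry of $G-fA_1$ divisible by $h$.

For any other possible $A_1$, one of the at most $2n^2$ polynomials $G_{ij}$, $G_{ij}-f$ vanishes at $\xi$ and is coprime to $h$ over $\mathbb Q$. Its resultant with $h$ is a nonzero integer that vanishes in the field. The complex roots of $h$ have modulus at most $n$, so determinant expansion bounds the resultant by $n^{O(n^2)}$. The characteristic is therefore one of at most $n^3$ primes. For each prime there are at most $n$ choices of $\xi$, and $\xi$ determines $A_1$.

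This leaves at most $3n^7$ choices of $A_1$. The fraction of exceptional matrices is at most
$$
\sum_{r\ge4\log n}3n^7\,n^r\,2^{-r(r-1)/2}=o(1).
$$

*Step 2: for each remaining $A$, there are $\kappa=O(\log n)$ vectors $b_i\in\{0,1\}^n$ such that the vectors $A^sb_i$, $s\ge0$, generate the group $\mathbb Z^n$.*

A uniform vector in $\{0,1\}^n$ is orthogonal to a given nonzero subspace with probability at most $1/2$. Fix an eigenspace over any field. By Step 1 and a binomial tail bound, a batch of $O(\log n)$ random vectors leaves no nonzero vector of that eigenspace orthogonal to the whole batch, except with probability $n^{-5}$.

The orthogonal complement of the vectors $A^sb_i$ is $A$-invariant. If it is nonzero, it contains an eigenvector. So some batch makes these vectors span $\mathbb Q^n$. They then generate a subgroup of index at most $n!\,n^{n^2}$, and this index has at most $n^3$ prime divisors.

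By a union bound over at most $n^4$ eigenspaces, some second batch makes the vectors span modulo each of these primes. The two batches together give index 1.

*Step 3.* The array of functions $b_i^T(xI-A)^{-1}b_j$ determines all inner products of the vectors $A^sb_i$. If $(A',b'_i)$ has the same array, then $A^sb_i\mapsto A'^sb'_i$ extends to an isometry of $\mathbb Z^n$ onto itself. This isometry is a signed permutation, and it conjugates $A$ to $A'$. So there are at least $2^{\binom n2-1}/(2^nn!)=2^{\Omega(n^2)}$ arrays.

By polarization, an array is determined by at most $\kappa^2$ functions of the stated form, with $b=b_i$ or $b=b_i-b_j$. Taking a $\kappa^2$-th root completes the proof. ∎

### 3.3 Fixing the frequency

We next arrange that the Fiedler eigenvalue is known in advance to very high accuracy. It will come from a *resonator*, whose node $p_0$ is joined by a unit edge to the root $p_1$ of a circuit. The resonator itself is not a circuit. Eliminating its other nodes from $\mu\mathbf D-\mathbf W$ leaves a diagonal entry $\rho(\mu)$ at $p_0$.

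*Case (U).* The resonator is a clique on $m+1$ nodes, where $m=\lfloor a\sqrt{29/30}\rfloor$. The node $p_0$ has degree $m+1$ and the others have degree $m$. Thus
$$
\rho(\mu)=\mu(m+1)-\frac m{1-m(1-\mu)},\qquad \rho(\mu_0)=1-\frac{m^2}Q+o(1)=\frac1{30}+o(1).
$$

*Case (W).* Put $\Lambda=N^4$. The resonator is an edge $p_0p_0'$ of weight $19\Lambda$. Its ends will have weighted degrees $20\Lambda+\frac1{30}$ and $20\Lambda$. Thus
$$
\rho(\mu)=\mu\Big(20\Lambda+\frac1{30}\Big)-\frac{361\Lambda}{20\mu},\qquad\rho(\mu_0)=\frac{19}{600}.
$$

In both cases $1\le\rho'\le N^5$ on $\mathcal I$.

**Proposition 3.2.** *There is a circuit with $O(\ell)$ nodes and root $p_1$, called the front end, with the following property. With no load, or with any one load on its last node, its response $g$ satisfies $g(\theta)=\rho(\theta)$ for a unique $\theta\in\mathcal I$. If $\theta_*$ is the solution with no load, then*
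$$
\theta-\mu_0\ge2^{-2\ell},\qquad|\theta-\theta_*|\le2^{-5R}.
$$

*Proof.* Take a path $p_1,\dots,p_\ell$. Give each node an integer $d\ge16$, and attach to it a subset of six pendant nodes whose values of $d$ are $2,4,\dots,64$. Eliminating the pendant nodes makes its diagonal entry at $\mu_0$ equal to
$$
\mu_0d-\frac j{64\mu_0},
$$
where $j\in\{0,\dots,63\}$ is ours to choose. These numbers, with $d\le44$, meet every interval of length $1/40$ in $[20,41]$.

Start with $g_1=\rho(\mu_0)+2\cdot2^{-\ell}$, which lies in $[\frac1{40},\frac1{20}]$. Successively choose the diagonal entry $c_i$ of $p_i$ so that $g_{i+1}=c_i-1/g_i$ lies in the same interval. Then $c_i\ge20$, and $c_i$ increases with $\mu$.

The response of the path is obtained by composing the maps $s\mapsto1/(c_i-s)$. Each maps $[0,\frac12]$ into itself with Lipschitz constant below $1/2$. So, with any load on $p_\ell$, the response at $\mu_0$ is within $2^{-\ell}$ of $g_1$.

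The front end is this path with a chain of $15n$ links as its load. With or without a further load at the end of the chain, $F=g-\rho$ satisfies
$$
2^{-\ell}\le F(\mu_0)\le3\cdot2^{-\ell},\qquad1\le-F'\le N^6 .
$$
Hence $F$ has a unique zero $\theta\in\mathcal I$, and $\theta-\mu_0\ge2^{-\ell}N^{-6}\ge2^{-2\ell}$.

The chain has $\gamma\le(2^{2-\ell}/24)^{15n}\le2^{-3R}$. By (2), adding a load changes $F$ by at most $2^{-5R}$ throughout $\mathcal I$. Since $-F'\ge1$, the zero moves by at most that amount. ∎

### 3.4 Storing a number

Put $\varepsilon=2^{-3R}$.

**Proposition 3.3.** *There is a number $g_0\in(0,\frac12]$ such that, for every real $\xi$ with $|\xi|\le2\varepsilon$, some rooted circuit with $O(nk^8)$ nodes has*
$$
|g(\theta_*)-(g_0+\xi)|\le2^{-5R}.
$$

We call this circuit a *dial set to $\xi$*.

*Proof.* All responses are evaluated at $\theta_*$. Write $\eta=\theta_*-\mu_0$, so that $2^{-2\ell}\le\eta\le3\cdot2^{-\ell}$.

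*Step 1: a large separated set.* Choose one pair $(A,b)$ for each function $\varphi$ counted in Proposition 3.1. Join a new root to the graph $A$ according to the signed vector $b$, and give every node $d=2n+2$. The response is $1/(\theta_*d-\varphi(\theta_*d))$.

For two different functions,
$$
\varphi_1(\mu d)-\varphi_2(\mu d)=\frac{Y(\mu)}{\det(\mu dI-A_1)\det(\mu dI-A_2)},
$$
where $Y$ is a nonzero integer polynomial of degree at most $2n$. Its coefficients and the denominator are at most $N^{O(n)}$ in absolute value. The Taylor coefficients of $Y$ at $\mu_0$ obey the same bound and are integer multiples of $Q^{-2n}$.

Since $\eta\le3N^{-nk}$, the first nonzero Taylor term dominates. This gives $|Y(\theta_*)|\ge N^{-O(n)}2^{-4n\ell}$. By (1), the two responses differ by at least $2^{-R}$. We obtain a $2^{-R}$-separated set $S\subset[0,\frac12]$ of responses with $\log|S|=\Omega(n^2/k^2)$.

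*Step 2: moves at many scales.* Say that a number has scale $j$ if it lies in $(2^{-j-1},2^{-j}]$. Let $S'\subseteq S$ have at least two points. The gaps between its consecutive points have scales in $\{1,\dots,R\}$. Take the most frequent scale $j$, and keep every other left endpoint of the gaps of that scale. At least $|S'|/(4R)$ points remain, and their gaps all exceed $2^{-j}$.

Start from $S$, repeat until one point remains, and number the sets in reverse order. We get sets $S_0\subset\dots\subset S_h=S$ and scales $J=\{j_1<\dots<j_h\}$, with
$$
h\ge\frac{\log|S|}{\log(4R)}=\Omega(n^2/k^3).
$$
From every point of $S_{i-1}$ one can move right, by a distance of scale $j_i$, to a point of $S_i$.

*Step 3: shifting the scales.* For each integer $t\in[R,5R]$ we construct a chain with $O(\ell)$ nodes and
$$
2^{-t-11}\le\psi_t'(s)\le2^{-t}\qquad(0\le s\le\tfrac12). \tag{3}
$$
Here $2^{-2\ell}\le w\le2^{2-\ell}$. Let $q$ be the largest integer with $w^q32^{-q-1}\ge2^{-t/2}$. Then $q=O(n)$. By maximality, the chain of $q$ links has
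$$
2^{-t/2}\le\gamma\le w^q\le2^{-t/2}\,32^{q+2}/w=2^{-t/2+O(\ell)}.
$$
Appending a node by an ordinary edge preserves the earlier pivots and divides $\gamma$ by a number in $[24,32]$. After $O(\ell)$ such steps, $\gamma^2\in(2^{-t-11},2^{-t-1}]$. Now (2) gives (3).

*Step 4: covering every scale.* Fix an integer $\nu\in[2R,5R]$. For a uniform integer $t\in[R,5R]$, the probability that $\nu\in J+t$ is at least $h/(5R)=\Omega(k^{-5})$. By a union bound, some $O(k^6)$ shifts cover every such $\nu$. Repeat each shift $2^{12}$ times to obtain $t_1,\dots,t_K$, where $K=O(k^6)$.

Consider the sums $\Sigma=\sum_{b=1}^K\psi_{t_b}(s_b)$ with $s_b\in S$. Begin with every $s_b$ at the point of $S_0$, and call the sum $\Sigma_0$. We approach any target in $[\Sigma_0,\Sigma_0+2^{-2R}]$ from below, in stages $\nu=2R,\dots,5R$.

At the start of stage $\nu$, the remaining distance is at most $2^{1-\nu}$. At least $2^{12}$ indices $b$ have $\nu=t_b+j_i$ for some $i$. For each of them, only moves of earlier scales have been made, so $s_b\in S_{i-1}$. By (3), its move into $S_i$ raises $\Sigma$ by an amount in $(2^{-\nu-12},2^{-\nu}]$.

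Make these moves one at a time while the remaining distance exceeds $2^{-\nu}$. No move overshoots, and the available moves suffice to bring the distance down to $2^{-\nu}$. After the last stage it is at most $2^{-5R}$.

*Step 5.* Attach the $K$ loaded chains to a new root with $d=2K+4$. This circuit has $O(K\ell)=O(nk^8)$ nodes and response $1/(\theta_*d-\Sigma)$. The derivative with respect to $\Sigma$ lies in $[d^{-2},1]$. The image of $[\Sigma_0,\Sigma_0+2^{-2R}]$ therefore has length greater than $4\varepsilon$, and each of its points is attained to within $2^{-5R}$. Take $g_0$ to be its midpoint. ∎

There are finitely many circuits of this form. We always choose one with the closest response, breaking ties in a fixed order, so the dial is a Borel function of $\xi$.

## 4. Performance analysis

Two players, Alice and Bob, hold vectors $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$ in $[-3,3]^3$. We build a graph whose spectral partition records the signs of the products $\alpha_i\cdot\beta_i$.

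A *coupler of strength $\xi$* between nodes $u,u'$ consists of two dials, set to $\xi/2$ and $-\xi/2$. Both roots are joined to both $u$ and $u'$. Of these four edges, only the one from the second root to $u'$ is negative. Suppose that $|\mu-\theta_*|\le2^{-5R}$. By (1), eliminating the dials lowers both diagonal entries by $2g_0+O(2^{-5R})$ and leaves an edge of weight $\xi+O(2^{-5R})$.

The *core* has a root $z_0$ with $d=12k+2$. For each $i\le k$ it contains:

- three nodes $r_{i1},r_{i2},r_{i3}$ with $d=8$;
- a node $z_i$ with $d=2P+12$, adjacent to $P$ *leaves* with $d=2$;
- for each $j\le3$, a coupler of strength $\varepsilon\alpha_{ij}$ between $z_0$ and $r_{ij}$, and one of strength $\varepsilon\beta_{ij}$ between $r_{ij}$ and $z_i$.

Load the front end with the core. Apart from its leaves, the resulting circuit has $O(nk^9)=o(P/k)$ nodes. Every $d_u$ is at most $2P+12$. Attach the resonator. Bob owns the nodes $r_{ij}$ and $z_1,\dots,z_k$, the leaves, and the dials that depend on $\beta$. Alice owns the rest.

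We turn this signed graph into an ordinary graph in three steps.

1. Replace each node $u$, including those of the resonator, by two copies $u^+,u^-$. A positive edge $uu'$ becomes $u^+u'^+$ and $u^-u'^-$. A negative edge becomes $u^+u'^-$ and $u^-u'^+$.
2. Each player adds a *hub* and *ground nodes* adjacent to that hub, until Alice has $10P$ nodes and Bob has $N-10P$. Each has at least $7P$ ground nodes. Join the two hubs.
3. Raise the degree of each copy of a circuit node $u$ to $d_u$. In case (U), join $u^+$ and $u^-$ to the same set of their owner's ground nodes. In case (W), join each to the owner's hub by an edge of the missing weight.

In case (W), the edge between the hubs has weight $N^3$. Alice's hub is also joined to both copies of $p_0$ with weight $\Lambda-\frac{29}{30}$, and to both copies of $p_0'$ with weight $\Lambda$. All unspecified weights are 1. Multiplying every weight by 30 leaves $\mathbf L$ unchanged and gives integers at most $N^5$.

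Put $\delta=2^{-R}$.

**Proposition 4.1.** *In case (U), the graph has diameter at most 7, $\lambda_2=\Theta(k^2/N^2)$ and $\lambda_3/\lambda_2=\Omega(k)$. In case (W), it has diameter at most 3, $\lambda_2=\frac1{20}+o(1)$ and $\lambda_3\ge\frac12-o(1)$.*

*Suppose that $\alpha_i\cdot\beta_i=\sigma_i\delta$ with $\sigma_i=\pm1$ for every $i$. Then, up to a global sign, the Fiedler vector has sign $\pm\sigma_i$ at the copies $u^\pm$ of every leaf $u$ of $z_i$.*

*Proof.* In case (U), every node outside the cliques is within distance 2 of its hub. Clique nodes are within distance 2 of a copy of $p_1$, and the two copies have a common neighbor. In case (W), every node is a hub or is adjacent to one. This gives the diameters.

*An eigenvector.* Take $\theta$ from Proposition 3.2. On the circuit let $x=H(\theta)^{-1}e_{p_1}$. Put $x(p_0)=1$, and extend $x$ to the other resonator nodes by their eigenvalue equations, with value zero at the hubs. The equation at $p_0$ is then $\rho(\theta)=g(\theta)$, which holds.

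Define $v(u^\pm)=\pm x(u)$, and let $v=0$ on hubs and ground nodes. At those nodes the contributions of the two copies cancel. Hence $\mathbf Wv=\theta\mathbf Dv$, and $1-\theta=(1+o(1))/Q$ is a positive eigenvalue of $\mathbf L$. The bounds on $\lambda_3$ below show that it is $\lambda_2$.

*The third eigenvalue in case (U).* The nodes outside the cliques have total degree
$$
V\le4\sum_ud_u+2N=O(P^2/k).
$$
Let $f$ vanish at $p_0^+$ and $p_0^-$, and let $\mathcal E$ be the sum of $(f_i-f_j)^2$ over all edges. Each other clique node has degree $m$ and is adjacent to one of these two nodes. Every node satisfies $f_i^2\le7\mathcal E$. Thus
$$
f^T\mathbf Df\le(m+7V)\mathcal E.
$$
The Courant–Fischer theorem gives $\lambda_3=\Omega(k/P^2)=\Omega(k/Q)$.

*The third eigenvalue in case (W).* Split $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ into three diagonal blocks. The first contains the four resonator nodes and Alice's hub, the second is Bob's hub, and the third contains all other nodes.

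Before scaling by 30, the degrees are $\Theta(N^4)$ in the first block and $\Theta(N^3)$ in the second. They sum to at most $N^2$ in the third. So the squares of the entries outside the blocks sum to $O(1/N)$.

The second block is zero, and the third has norm at most $1/2$. The first converges to the normalized adjacency matrix of two triangles sharing a node, with weight 1 on the edges at that node and weight 19 on the others. Its limiting eigenvalues are $1,\frac{19}{20},-\frac1{20},-\frac{19}{20},-\frac{19}{20}$. Weyl's inequality gives $\lambda_3\ge\frac12-o(1)$.

*The signs.* Eliminate from $H(\theta)$ everything except $p_1,\dots,p_\ell$, the main nodes of the front end's chain, and $z_0$. The result is tridiagonal and positive definite. Its entries next to the diagonal are negative, because $w(\theta)>0$. Hence $x(z_0)>0$.

Now eliminate only the dials and leaves. The equations at $r_{ij}$ and $z_i$ become
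$$
h_{ij}x(r_{ij})=\varepsilon\alpha'_{ij}x(z_0)+\varepsilon\beta'_{ij}x(z_i),\qquad h_ix(z_i)=\varepsilon\sum_j\beta'_{ij}x(r_{ij}).
$$
Here $\alpha'_{ij},\beta'_{ij}$ are within $O(2^{-2R})$ of $\alpha_{ij},\beta_{ij}$, and $h_i\ge1$. Also $h_{ij}=h_0+O(2^{-5R})$, where $h_0=8\theta-4g_0\in[5,8]$. Substitution gives
$$
\big(h_i-O(\varepsilon^2)\big)\,x(z_i)=\frac{\varepsilon^2x(z_0)}{h_0}\big(\alpha_i\cdot\beta_i+O(2^{-2R})\big).
$$
Since $\delta=2^{-R}$, the sign of $x(z_i)$ is $\sigma_i$. Each leaf of $z_i$ has value $x(z_i)/(2\theta)$. ∎

We next show that these signs are hard to learn.

**Proposition 4.2.** *Let $x,y,u$ be independent and uniform on $[0,1]$. For Borel sets $X\subseteq[0,1]^2$ and $Y\subseteq[0,1]\times[-1,3]$, and for $\sigma=\pm1$, put*
$$
\pi_\sigma=\Pr\big[(x,u)\in X,\ (y,\,xy+u-\sigma\delta)\in Y\big].
$$
*Then $|\pi_+-\pi_-|\le11\sqrt\delta$.*

*Proof.* Let $\hat f(x,\zeta)$ and $\hat g(y,\zeta)$ be the Fourier transforms, in the second variable, of the indicators of $X$ and $Y$. By Parseval's identity,
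$$
\pi_+-\pi_-=-2\mathrm i\int\sin(2\pi\zeta\delta)\iint\overline{\hat f(x,\zeta)}\,\hat g(y,\zeta)\,e^{2\pi\mathrm i\zeta xy}\,dx\,dy\,d\zeta .
$$
By Plancherel's theorem, the kernel $e^{2\pi\mathrm i\zeta xy}$ defines an operator of norm $|\zeta|^{-1/2}$ on $L^2(\mathbb R)$. Moreover $|\sin(2\pi\zeta\delta)|\le(2\pi|\zeta|\delta)^{1/2}$. The Cauchy–Schwarz inequality in $\zeta$ bounds the difference by $2\sqrt{2\pi\delta\,|X|\,|Y|}\le11\sqrt\delta$. ∎

**Theorem 4.3.** *For every sufficiently large $N$ there are two families of connected $N$-node graphs:*

- *(U) simple unweighted graphs of diameter at most 7, with $\lambda_2=\Theta(\log^2N/N^2)$ and $\lambda_3/\lambda_2=\Omega(\log N)$;*
- *(W) graphs with integer weights at most $N^5$ and diameter at most 3, with $\lambda_2=\frac1{20}+o(1)$ and $\lambda_3\ge\frac12-o(1)$.*

*In both, all but $O(N/\log N)$ Fiedler entries are nonzero. Every randomized algorithm that uses $T$ rounds of $B$-bit messages, with $BT\le N^2/\log^{24}N$, has expected overlap $O(1/\sqrt{\log N})$ on some graph of each family.*

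*Proof.* Independently for each $i\le k$, draw $x_i,y_i,u_i$ uniformly from $[0,1]$ and $\sigma_i$ uniformly from $\{\pm1\}$. Put
$$
w_i=x_iy_i+u_i-\sigma_i\delta,\qquad\alpha_i=(x_i,u_i,1),\qquad\beta_i=(y_i,1,-w_i).
$$
Then $\alpha_i\cdot\beta_i=\sigma_i\delta$. The families consist of the resulting graphs. Proposition 4.1 gives their properties, since only $N-2kP=O(N/k)$ nodes are not copies of leaves.

Fix the random bits of the algorithm. Each player can build his or her side without knowing the other's input. The sides are joined by the hub edge and by the $12k$ edges from copies of Alice's dial roots to copies of the $r_{ij}$. Give the players fixed ranges of identifiers, and give the endpoints of these edges fixed identifiers.

The players simulate the algorithm by exchanging the messages on these edges. Afterwards Bob announces the $k$ integers
$$
Z_i=\sum_{u\text{ a leaf of }z_i}\big(\chi(u^+)-\chi(u^-)\big),\qquad|Z_i|\le2P\le N/k.
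$$
The whole transcript $\Pi$ has $O(kBT+k^2)=O(N^2/k^{23})$ bits. Since $R=(5+o(1))N^2/k^{22}$, there are at most $2^{R/4}$ transcripts.

The inputs that produce a given transcript form a product of a Borel set of Alice's inputs and a Borel set of Bob's. Condition on all instances except the $i$-th. Proposition 4.2 shows that changing $\sigma_i$ changes the probability of that transcript by at most $11\sqrt\delta$.

Change the signs one at a time and sum over transcripts. The joint law of $(\sigma,\Pi)$ is then within total variation distance
$$
11k\,2^{R/4}\sqrt\delta=11k\,2^{-R/4}
$$
of the product of its marginals.

The $Z_i$ are functions of $\Pi$. Under the product law, therefore,
$$
\mathbb E\Big|\sum_i\sigma_iZ_i\Big|\le\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}\le\frac N{\sqrt k}.
$$
By Proposition 4.1, $\operatorname{ov}(\chi)\le N^{-1}|\sum_i\sigma_iZ_i|+O(1/k)$. Hence the expected overlap under the true law is $O(k^{-1/2})$. Averaging over the random bits of the algorithm, some input satisfies the same bound. ∎

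**Remark 4.4.** The bound is optimal up to logarithmic factors. Suppose that $B$ is at least a suitable constant times $\log N$. One node can collect all edges along a breadth-first tree, compute the signs exactly and send them back. On either family this takes $O(1+N^2\log N/B)$ rounds.

**Remark 4.5.** The Fiedler entries at the leaves are $2^{-\Omega(R)}$ times the largest entry. The leaves make up almost all nodes but only a small part of the total degree. The theorem concerns the partition that [1] and [4] aim to reproduce. It does not exclude fast algorithms that may disregard nodes with tiny entries.

## 5. Listening time and precision

The wave iteration of [1] is
$$
\mathbf u(t)=(2\mathbf I-c^2\mathbf L)\,\mathbf u(t-1)-\mathbf u(t-2),
$$
with $0<c<\sqrt2$ and a random start $\mathbf u(-1)=\mathbf u(0)\in[0,1]^N$. A *decoder* is any rule by which each node turns its first $T$ samples into a label. The Fourier transform, its windowed variants and dynamic mode decomposition are examples.

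**Proposition 5.1.** *Fix $\epsilon_0>0$ and either family of Theorem 4.3, and let $b\ge0$. Suppose that a decoder has expected overlap at least $\epsilon_0$ on every graph of the family, whenever the samples are perturbed by arbitrary errors of size at most $2^{-b}$. Then*
$$
T\,(b+\log N)=\Omega(N^2/\log^{24}N).
$$

*Proof.* We may assume $T\le N^2$. Run the iteration with every state, including the initial one, rounded to a multiple of $2^{-b'}$. An error introduced at one step is multiplied $j$ steps later by $U_j(\mathbf I-c^2\mathbf L/2)$, where $U_j$ is the Chebyshev polynomial of the second kind.

The matrix $\mathbf I-c^2\mathbf L/2$ is self-adjoint for the inner product defined by $\mathbf D$, and its spectrum lies in $[-1,1]$. The multiplier thus has norm at most $j+1$. Passing to the maximum norm costs a factor $N^{O(1)}$.

All states are therefore bounded by $N^{O(1)}$, and all accumulated errors by $N^{O(1)}2^{-b'}$. Taking $b'=b+O(\log N)$ gives an algorithm with $B=b+O(\log N)$ and expected overlap at least $\epsilon_0$. Apply Theorem 4.3. ∎

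In particular, the $4N$-sample method of [4] needs $\Omega(N/\log^{24}N)$ bits of accuracy per sample in the worst case, even on unweighted graphs with a large relative gap.

## 6. Conclusions

With messages of logarithmic length, the worst-case round complexity of reproducing the spectral partition is $N^2$ up to logarithmic factors. The same holds for achieving any constant correlation with it. Randomization, small diameter and a well-separated second eigenvalue do not remove the obstruction. A guarantee of order $\sqrt\tau$ for wave based clustering with short scalars therefore needs a further assumption, such as a lower bound on the Fiedler entries, or a weaker goal.

We have not optimized the power of the logarithm. Our graphs contain dense pieces, and the complexity on graphs of bounded degree is not settled here.
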